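# A sharp threshold for inference on invariant subspaces of large non-diagonalizable matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coordinates of a fixed-dimensional, well-separated invariant subspace of a $p\times p$ matrix of bounded norm, given $T$ noisy copies and $p=O(T)$. The matrix may have any rank and any Jordan structure. The errors have independent entries with bounded moments and unknown, comparable variances that satisfy a Schur multiplier condition. One number $\rho$, a weighted Frobenius measure of eigenvalue separation, governs the problem. If $\rho$ stays below one, the sample coordinates are asymptotically normal, with a variance that sums perturbation terms of all orders, and we construct exact asymptotic $t$- and Wald tests. For Gaussian errors and non-degenerate coordinates, this variance is locally minimax over operator-norm balls, and $\sqrt T$-estimation is impossible when $\rho\ge1$. For $\rho>1$, the minimax rate on a ball of radius $\delta$ is $T^{-1/2+\kappa}$, where $\kappa\sim\log\rho/(4\log(1/\delta))$ as $\delta\to0$.

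## 1. Introduction

This paper determines when coordinates of a well-separated invariant subspace of a large non-symmetric matrix can be estimated at the parametric rate. Simons (2023) extends the eigenvector tests of Tyler (1981) to non-diagonalizable matrices of fixed size and leaves large matrices open. His higher-order Davis–Kahan bounds are informative when $s\|\hat M-M\|_F$ is small, where $s$ is the Frobenius norm of the inverse Sylvester operator. For a well-separated subspace this requires $p^3=o(T)$.

We show that $s$ is the right quantity, but that the right comparison is between $s^2$ and $T$. Take one eigenvector and independent errors of unit variance. Put $\rho=s^2/T$, and let $v_1$ be the delta-method variance.

- For $\rho<1$, the sample coordinate has asymptotic variance $v_1/(1-\rho)$. The usual variance estimate tends to $v_1/(1-\rho)^2$, and an explicit correction restores exact size.
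- With Gaussian errors, $v_1/(1-\rho)$ is the local minimax variance, so the Cramér–Rao value $v_1$ is unattainable.
- With Gaussian errors and $\rho\ge1$, no estimator is locally uniformly $\sqrt T$-consistent. For $\rho>1$ the loss is a power of $T$, whose exponent we find to leading order in the radius of the neighborhood.

Our theorems cover subspaces of any fixed dimension, arbitrary Jordan blocks and heteroskedastic errors. The tests do not need Gaussianity. The lower bounds concern full operator-norm neighborhoods, so they do not apply when the matrix is known to be, say, of low rank.

Chen, Cheng and Fan (2021) observed that independent asymmetric noise creates little bias in eigenvalues. Cheng, Wei and Chen (2021) use this to build confidence intervals for eigenvector coordinates under heteroskedasticity. They allow small eigengaps, which we do not. Their signal is symmetric and of low rank, and their noise condition forces $\rho\to0$ in our setting. Li et al. (2021) and Agterberg (2023) also treat low-rank symmetric models. Koltchinskii, Löffler and Nickl (2020) prove first-order efficiency for principal components when the effective rank is $o(T)$.

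The closest random matrix results are those of Bordenave and Capitaine (2016). For identically distributed errors and full-rank signals, the condition $\rho<1$ and the factor $1/(1-\rho)$ already appear in their description of outlying sample eigenvalues. Benaych-Georges and Rochet (2016) and Rajagopalan (2015) study eigenvalue fluctuations at Jordan blocks. We add feasible inference on subspaces under a variance profile, and we prove that the threshold binds every estimator. Variance bounds built from higher derivatives go back to Bhattacharyya (1946).

## 2. Setup

### 2.1. General framework

We observe real matrices $M_t=M+\varepsilon_t$ for $t=1,\dots,T$. Their mean is $\hat M=M+W$. All objects may depend on $T$, except the positive constants $c,C$, whose values may change between appearances. Operators and square matrices carry the operator norm. Elements of $\mathbb R^{p\times q}$ carry the Frobenius norm and the pairing $\langle U,Z\rangle=\operatorname{tr}U^{\mathsf T}Z$.

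**Assumption 1.** We have $p\le CT$. The $\varepsilon_t$ are i.i.d. with independent centered entries, $\mathbb E|\varepsilon_{t,ij}|^m\le C_m$ for every $m$, and variances $\omega_{ij}\ge c$. For the entrywise product, $\sup_{\|Q\|\le1}\|\omega\circ Q\|=o(\sqrt T)$.

The supremum is at most $C\sqrt{\operatorname{rk}\omega}$. The last condition therefore holds if $p=o(T)$, or if the variances follow a block model with $o(T)$ groups.

Let $MR=R\Lambda$, where $R\in\mathbb R^{p\times q}$ is normalized by $G^{\mathsf T}R=I_q$ for a known $G$. Let $\mathcal L_I$ be the spectrum of $\Lambda$ and $\mathcal L_J$ the remaining eigenvalues. The parameter is
$$d=\langle U,R\rangle$$
for a known $U$. This includes the coefficients $d_{ij}$ of Simons (2023).

Put $\Pi=I-RG^{\mathsf T}$. If $\mathcal L_I\cap\mathcal L_J=\emptyset$, the Sylvester equation
$$Y\Lambda-\Pi MY=\Pi Z,\qquad G^{\mathsf T}Y=0,\tag{2.1}$$
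has a unique solution $Y=\mathcal KZ$. The derivative of $R$ in the direction $E$ is $\mathcal K(ER)$.

**Assumption 2.** The dimension $q$ is fixed, $\mathcal L_I\cap\mathcal L_J=\emptyset$, and $M,G,R,U,\mathcal K$ have norms at most $C$.

The bound on $\mathcal K$ is what we mean by well separated: the separation of Stewart (1973) is bounded below.

### 2.2. The separation index

For $\lambda\in\mathcal L_I$, let $\mathcal R_\lambda x$ solve $(\lambda-\Pi M)w=\Pi x$ with $G^{\mathsf T}w=0$. Define
$$(N_\lambda)_{il}=\frac1T\sum_j\omega_{ij}|(\mathcal R_\lambda)_{jl}|^2,\qquad \rho=\max_{\lambda\in\mathcal L_I}\operatorname{spr}N_\lambda,$$
where $\operatorname{spr}$ is the spectral radius. For unit variances, $\rho=\max_\lambda\|\mathcal R_\lambda\|_F^2/T$. If also $q=1$, this equals $s^2/T+o(1)$, where $s=\|(\lambda-\Lambda_J)^{-1}\|_F$ and $\Lambda_J$ is the complementary block in an orthogonal Schur basis.

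**Example 1.** Let $\Lambda_J=aJ$, where $J$ is a nilpotent Jordan block of size $p-1$ and $0\le a<\lambda$. With unit variances, $\rho=p/\{T(\lambda^2-a^2)\}+o(1)$. The threshold depends on $a$, although the eigenvalues do not.

### 2.3. Variances of higher-order terms

Write $z_j\in\mathbb R^q$ for the transposed $j$th row of $Z$. An operator $\mathcal Q$ on $p\times q$ matrices has $q\times q$ blocks defined by $(\mathcal QZ)_j=\sum_l\mathcal Q_{jl}z_l$. Matrices of size $p\times p$ act by left multiplication.

A *field* is a list $\beta=(\beta_1,\dots,\beta_p)$ of $q\times q$ matrices. It has norm $\max_i\|\beta_i\|$ and acts by $(\beta Z)_i=\beta_iz_i$. Define a field $D(Z)$ and an operator $\mathcal A_{\mathcal Q}$ on fields by
$$D(Z)_i=\sum_j\omega_{ij}z_jz_j^*,\qquad (\mathcal A_{\mathcal Q}\beta)_i=\frac1T\sum_{j,l}\omega_{ij}\mathcal Q_{jl}\beta_l\mathcal Q_{jl}^*.$$
With $D=D(R)$, $\mathcal A=\mathcal A_{\mathcal K}$ and $y=\mathcal K^{\mathsf T}U$, put
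$$v_k=\langle y,(\mathcal A^{k-1}D)y\rangle,\qquad V=\sum_{k\ge1}v_k.$$
Independence of the entries gives
$$\mathbb E\,D(\mathcal KWZ)=\mathcal AD(Z).\tag{2.2}$$
Hence $v_k=T\,\mathbb E\langle U,\mathcal KW_1\cdots\mathcal KW_kR\rangle^2$ for independent copies $W_l$ of $W$. We think of $v_k$ as the variance of the $k$th-order Davis–Kahan term. For $q=1$ and equal variances, $v_k=v_1\rho^{k-1}$.

## 3. Hypothesis tests

As in the fixed-size theory, the researcher must know which group of sample eigenvalues is of interest. Let $\hat R$ be the normalized basis belonging to the eigenvalues of $\hat M$ within a small fixed distance of $\mathcal L_I$, and let $\hat d=\langle U,\hat R\rangle$.

Compute $\hat{\mathcal K},\hat y,\hat D,\hat{\mathcal A}$ from $\hat M$, $\hat R$ and the entrywise sample variances $\hat\omega_{ij}$. Any uniformly consistent variance estimates would do. The usual and the corrected variance estimates are
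$$\hat v_1=\langle\hat y,\hat D\hat y\rangle,\qquad \hat V=\big\langle\hat y,\{(I+\hat{\mathcal A})^{-1}\hat D\}\hat y\big\rangle,$$
where the inverse is taken on real symmetric fields. The population variance contains $(I-\mathcal A)^{-1}$, so the sign is reversed.

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $\limsup\rho<1$. Then these statistics are well defined with probability tending to one, and:

1. For every real $\theta$, $\ \mathbb E e^{i\theta\sqrt T(\hat d-d)}-e^{-\theta^2V/2}\to0$.
2. $\hat V=V+o_p(1)$ and $\hat v_1=\sum_k kv_k+o_p(1)$.

In particular, if $V\ge c$, then $\sqrt{T/\hat V}\,(\hat d-d)\rightsquigarrow N(0,1)$.

Polarization and the Cramér–Wold device give a $\chi^2_m$ Wald test for any fixed number $m$ of coordinates whose covariance matrix is uniformly non-singular. The uncorrected $t$-test is conservative. Proofs appear in Appendix B.

## 4. Efficiency and the threshold

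A matrix $M'$ near $M$ has a unique normalized invariant basis near $R$, by Lemma 1 below. This defines $d(M')$. For Gaussian errors with known variances, put
$$\mathfrak R(\delta,x)=\inf_{\tilde d}\ \sup_{\|M'-M\|\le\delta}\mathbb P_{M'}\big(|\tilde d-d(M')|>x\big).$$
The supremum is over real $M'$. The infimum is over all estimators, which may depend on the center $M$. We must exclude coordinates that ignore the critical eigenvalue, such as those fixed by the normalization.

**Assumption 3.** For some $\lambda$ attaining $\rho$ and some unit $f\in\mathbb C^q$ with $f^{\mathsf T}\Lambda=\lambda f^{\mathsf T}$, we have $\|\Pi^{\mathsf T}Uf\|\ge c$.

For $q=1$ this only requires $\|\Pi^{\mathsf T}U\|\ge c$. For general $q$, it holds for at least one entry of every row $u^{\mathsf T}R$ with $\|\Pi^{\mathsf T}u\|\ge c$.

**Theorem 2 (Sharp threshold).** Suppose Assumptions 1–3 hold, the errors are Gaussian and $\rho\to\rho_\infty$. Fix $t>0$.

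1. If $\rho_\infty<1$, then
$$\lim_{\delta\to0}\limsup_{T\to\infty}\Big|\mathfrak R\big(\delta,t\sqrt{V/T}\big)-\mathbb P(|N(0,1)|>t)\Big|=0,$$
and $\hat d$ attains this value.
2. If $\rho_\infty\ge1$, then $\mathfrak R(\delta,t/\sqrt T)\to1$ for every sufficiently small $\delta>0$.

Beyond the threshold the series $V$ diverges. On a ball of radius $\delta$, the terms that matter are those with $\delta^k\ge T^{-1/2}$, and the last of them sets the rate.

**Theorem 3 (Rate beyond the threshold).** In the setting of Theorem 2, let $\rho_\infty>1$ and
$$\kappa=\frac{\log\rho_\infty}{4\log(1/\delta)}.$$
For every $\epsilon\in(0,1)$ and every sufficiently small $\delta>0$,
$$\liminf_{T\to\infty}\mathfrak R\big(\delta,T^{-1/2+(1-\epsilon)\kappa}\big)\ge\tfrac12,\qquad \mathfrak R\big(\delta,T^{-1/2+(1+\epsilon)\kappa}\big)\to0.$$

The upper bound uses a truncated perturbation series around the center $M$, so it needs a pilot value. Proofs appear in Appendix C.

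## 5. Network statistics

Let $R$ be the eigenvector centrality of a weighted directed network. With $G=\mathbf 1/\sqrt p$ and $U=\mathbf 1_B/\sqrt p$, the parameter $d$ is the share of total centrality held by a set $B$ of nodes. With $U=e_i-e_j$, the sign of $d$ ranks two nodes.

**Corollary 1.** In the setting of Theorem 1, let $q=1$ and $V\ge c$. Suppose the errors have a common variance, with consistent estimate $\hat\omega$. With $z_{1-\alpha/2}$ the normal quantile, the interval
$$\hat d\ \pm\ z_{1-\alpha/2}\left(\frac{\hat\omega\,\|\hat{\mathcal K}^{\mathsf T}U\|^2\,\|\hat R\|^2}{T+\hat\omega\|\hat{\mathcal K}\|_F^2}\right)^{1/2}$$
has asymptotic coverage $1-\alpha$.

Indeed, $\hat D$ is then a constant field, which $\hat{\mathcal A}$ multiplies by $\hat\omega\|\hat{\mathcal K}\|_F^2/T$. The only change from the fixed-size interval is the second term in the denominator.

## 6. Conclusion

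For well-separated subspaces and independent errors, perturbation terms of every order enter the sampling variance once $p$ is proportional to $T$. In the Gaussian model their sum is the efficiency bound, and its divergence marks the end of $\sqrt T$-inference. We have not treated shrinking separation or correlation between reciprocal links. The exact exponent in Theorem 3 at a fixed radius also remains open.

# Appendices

**Organization.** Appendix A collects deterministic facts. Appendix B proves Theorem 1, and Appendix C proves Theorems 2 and 3.

Throughout, $\eta=T^{-1/2}\log T$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(T^{-m})$ for every $m$. Such bounds are uniform in bounded deterministic inputs, so we may intersect polynomially many of these events.

## A. Linear algebra for Section 2

**Lemma 1.** Under Assumptions 1 and 2 there is $c_0>0$ such that the following hold.

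(a) Every complex $M'$ with $\|M'-M\|\le c_0$ has a normalized invariant basis $R(M')$, holomorphic in $M'$ and real for real $M'$, with
$$\|R(M')-R\|+\|\mathcal K(M')-\mathcal K\|\le C\|M'-M\|.$$
If $G^{\mathsf T}R'=I$ and $\|R'-R\|\le c_0$, then $\|R'-R(M')\|\le C\|M'R'-R'G^{\mathsf T}M'R'\|$.

(b) If $\bar\rho\ge\max(\rho,c)$, then $\|\mathcal A^k\|\le Ck^{2q}\bar\rho^k$ for $k\ge1$.

(c) Under Assumption 3, $v_k\ge c\rho^{k-1}$.

*Proof.* (a) We use the fixed-point argument of Stewart (1973). For $M'=M+E$ and $R'=R+Y$ with $G^{\mathsf T}Y=0$, invariance is equivalent to
$$Y=\mathcal K(ER+EY-Y\Delta),\qquad \Delta=G^{\mathsf T}(ER+M'Y),\tag{A.1}$$
and then $\Lambda'=\Lambda+\Delta$. The right side is a contraction in $Y$ on a small fixed ball. Its difference from $Y$ equals $\mathcal K(M'R'-R'G^{\mathsf T}M'R')$. This proves the claims about $R(M')$.

The operator $\mathcal K$ is the first component of the inverse of
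$$(Y,B)\mapsto Y\Lambda-MY+RB,\qquad G^{\mathsf T}Y=0,\quad B\in\mathbb C^{q\times q}.\tag{A.2}$$
That inverse is bounded, so it depends on $M'$ in a Lipschitz way.

(b) Any two rows of $N_\lambda$ are entrywise comparable. The row sums of $N_\lambda^k$ are therefore comparable with each other, and hence with $(\operatorname{spr}N_\lambda)^k$, uniformly in $k$.

Choose an orthonormal basis of $\mathbb C^q$ in which $\Lambda^{\mathsf T}$ is triangular, with diagonal $\lambda_1,\dots,\lambda_q$. Every $\mathcal K_{jl}$ is then triangular, with diagonal entries $(\mathcal R_{\lambda_a})_{jl}$. Thus $\mathcal A$ is block triangular over pairs $(a,b)$, and its blocks have norm at most $C\|\mathcal K\|_F^2/T\le C$.

The diagonal block $(a,b)$ has entries of modulus at most $\{(N_{\lambda_a})_{il}(N_{\lambda_b})_{il}\}^{1/2}$. By Cauchy–Schwarz, its $k$th power has norm at most $C\rho^k$. Each product in the expansion of $\mathcal A^k$ contains at most $2q-2$ off-diagonal blocks, which gives (b).

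(c) We have $D_i\succeq cR^{\mathsf T}R\succeq c'ff^*$ and $\mathcal K_{jl}f=(\mathcal R_\lambda)_{jl}f$. Since $\mathcal A$ preserves the semidefinite order,
$$v_k\ge c\sum_i(N_\lambda^{k-1}\mathbf 1)_i|y_i^{\mathsf T}f|^2\ge c\rho^{k-1}\|yf\|^2.$$
Finally, $yf=\mathcal R_\lambda^{\mathsf T}Uf$ and $\mathcal R_\lambda(\lambda-M)=\Pi$, so $\|yf\|\ge c\|\Pi^{\mathsf T}Uf\|$. ∎

Cauchy–Schwarz also gives
$$\|\mathcal A_{\mathcal Q}-\mathcal A_{\mathcal Q'}\|\le CT^{-1}\|\mathcal Q-\mathcal Q'\|_F(\|\mathcal Q\|_F+\|\mathcal Q'\|_F).\tag{A.3}$$
Since $p\le CT$, the operator $\mathcal A$ is Lipschitz in $\mathcal K$. If $\limsup\rho<1$, then
$$\|\mathcal A^k\|\le C\vartheta^k\quad\text{for a constant }\vartheta<1.\tag{A.4}$$
This property survives small perturbations, because it follows from $\|\mathcal A^{k_0}\|\le1/2$ for one fixed $k_0$. The proof of Theorem 1 uses the condition on $\rho$ only through (A.4).

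## B. Results and proofs for Section 3

The errors are Gaussian until Section B.3. Let $\mathbb E'$ integrate over an independent copy $W'$ of $W$. The operator $\mathbb E'[W'\mathcal QW']$ has blocks $\omega_{ij}\mathcal Q_{ji}/T$. Applying Assumption 1 to its $q^2$ component matrices gives
$$\|\mathbb E'[W'\mathcal QW']\|=o(T^{-1/2})\|\mathcal Q\|.\tag{B.1}$$

### B.1. Random matrix estimates

**Lemma 2.** Let $\mathcal K$ be any bounded, possibly complex, operator satisfying (A.4). Then $\|W\|+\|(I-\mathcal KW)^{-1}\|\le C$ w.o.p.

*Proof.* The bound on $\|W\|$ is standard and does not need (A.4). For the inverse we use Theorem 2.1 of Bandeira, Boedihardjo and van Handel (2023), in the following form.

Let $X=A_0+\sum_ag_aA_a$ be self-adjoint of size $m$, with independent standard normal $g_a$. Put $\sigma^2=\|\sum_{a\ge1}A_a^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. Form $X_{\rm free}$ by replacing the $g_a$ with free semicircular elements. With probability at least $1-e^{-t^2}$, the spectrum of $X$ lies within
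$$C\{(v\sigma)^{1/2}(\log m)^{3/4}+vt\}$$
of the spectrum of $X_{\rm free}$.

For the self-adjoint dilation of $I-\mathcal KW$ we have $\sigma\le C$ and $v\le CT^{-1/2}$. Taking $t=\log T$, it suffices to bound the inverse in the free model.

Write $\mathcal KW=\sum g_aA_a$. Realize the semicircular elements on Fock space as $\ell_a+\ell_a^*$, where $\ell_a^*\ell_b=\mathbf 1_{a=b}$. With $L=\sum A_a\otimes\ell_a$ and $L'=\sum A_a\otimes\ell_a^*$, the free model is
$$I-L-L'=(I-L')(I-L)-\mathbb E(\mathcal KW)^2\otimes1.$$
The last term is $o(1)$ by (B.1). Let $A_w$ run over all products of $k$ coefficients. Then
$$\|L^k\|^2=\Big\|\sum_wA_w^*A_w\Big\|,\qquad \|L'^k\|^2=\Big\|\sum_wA_wA_w^*\Big\|.$$
By (2.2) and $\operatorname{tr}D(Z)_i\asymp\|Z\|^2$, the first quantity is at most $C\|\mathcal A^k\|$. The second sum equals $\mathcal K(\mathcal A^{k-1}\beta)\mathcal K^*$, where $\beta_i=T^{-1}\sum_j\omega_{ij}I_q$. Both are $O(\vartheta^k)$, so $I-L$ and $I-L'$ have bounded inverses. ∎

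A *word of length $n$* is a product $w(W)$ of at most $n$ factors. Each factor is $W$, a deterministic operator of norm at most $C$, or $(I-\mathcal KW)^{-1}$. The last is allowed only under (A.4).

**Lemma 3.** Let $w,w'$ be words of length $n=O(\log T)$, and let $Z,Z',\mathcal Q$ be deterministic and bounded. Put $x=w(W)Z$ and $x'=w'(W)Z'$. Then, w.o.p.,

(a) $\langle Z',w(W)Z\rangle=\langle Z',w(0)Z\rangle+O(C^n\eta)$;

(b) $\langle Wx,\mathcal QWx'\rangle=T^{-1}\sum_{i,j}\omega_{ij}\,x_j^{\mathsf T}\mathcal Q_{ii}x_j'+O(C^n\eta)$.

The same holds with $W,\omega,\mathcal K$ transposed.

*Proof.* Choose a $C$-Lipschitz cutoff $\chi(W)\in[0,1]$ that equals one w.o.p. and on whose support all factors are bounded. It can be built from $\|W\|$ and, if needed, the least singular value of $I-\mathcal KW$. After multiplication by $\chi$, each difference in the lemma is $C^n$-Lipschitz in the Frobenius norm. Gaussian concentration places it within $C^n\eta$ of its mean w.o.p.

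We compute the means by Gaussian integration by parts. Derivatives of $\chi$ contribute $O(T^{-m})$ for every $m$. The derivative of a word in the direction $W'$ is a sum of at most $n$ terms $w_1W'w_2$, where $w_1,w_2$ are words.

(a) Telescope from the left, using $(I-\mathcal KW)^{-1}=I+\mathcal KW(I-\mathcal KW)^{-1}$. This writes $w(W)-w(0)$ as a sum of at most $n$ terms $\mathcal Q_0W\tilde w(W)$ with deterministic $\mathcal Q_0$. Integrate by parts in the displayed $W$. Every resulting term contains $\mathbb E'[W'w_1W']$ and is $O(C^nT^{-1/2})$ by (B.1).

(b) Integrate by parts in the left displayed $W$. Differentiating the right displayed $W$ gives the stated main term. Differentiating $x$ gives terms controlled by (B.1). Differentiating $x'$ gives terms
$$T^{-1}\sum_{i,j}\omega_{ij}\,x_j^{\mathsf T}(\mathcal QWw_1)_{ii}(w_2Z')_j.$$
These are $O(C^n\eta)$, because (a) bounds every entry of $\mathcal QWw_1$.

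For the transposed statement, note that $(I-W\mathcal K)^{-1}=I+W(I-\mathcal KW)^{-1}\mathcal K$ is also bounded. ∎

Under (A.4), define
$$\mathcal G=(I-\mathcal KW)^{-1}\mathcal K,\qquad Y^\circ=\mathcal GWR,\qquad R^\circ=R+Y^\circ,\qquad y^\circ=\mathcal G^{\mathsf T}U.$$

**Lemma 4.** Under (A.4), w.o.p. $\hat R$ and $\hat{\mathcal K}$ exist and are bounded, and
$$\|\hat\Lambda-\Lambda\|+\|\hat R-R^\circ\|+\|\hat y-y^\circ\|=O(\eta),$$
$$\hat d-d=\langle U,Y^\circ\rangle+O(\eta^2),\qquad \|\hat{\mathcal K}-\mathcal G\|_F=O(\log T).$$

*Proof.* For $E=W$, the first equation in (A.1) reads $Y=Y^\circ-\mathcal G(Y\Delta)$. For $\|\Delta\|\le c$ it has the power series solution
$$Y(\Delta)=Y^\circ-\mathcal G(Y^\circ\Delta)+O(\|\Delta\|^2).$$
Right multiplication by a fixed matrix is a deterministic operator. Lemma 3(a) therefore shows that
$$G^{\mathsf T}WR,\qquad G^{\mathsf T}\hat MY^\circ,\qquad G^{\mathsf T}\hat M\mathcal G(Y^\circ B),\qquad \langle U,\mathcal G(Y^\circ B)\rangle\tag{B.2}$$
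are $O(\eta)$. By linearity this holds simultaneously for all $\|B\|\le1$.

So the map $\Delta\mapsto G^{\mathsf T}(WR+\hat MY(\Delta))$ has constant and linear coefficients of order $\eta$. It is a contraction on a small ball, with fixed point $\Delta=O(\eta)$. This constructs $\hat R=R+Y(\Delta)$ and gives the claims about $\hat\Lambda$, $\hat R$ and $\hat d$.

Next, suppose the sample version of (A.2) maps $(Y,B)$ to $Z$. Then
$$Y=\mathcal G\{Z-Y\Delta-(\hat R-R)B\},\qquad B=G^{\mathsf T}(Z+\hat MY).$$
The first equation gives $\|Y\|\le C(\|Z\|+\|B\|)$. Inserting it in the second and using (B.2) gives $\|B\|\le C\|Z\|+C\eta(\|Y\|+\|B\|)$. Hence the sample map has a bounded inverse, and
$$\hat{\mathcal K}Z=\mathcal GZ-\mathcal G(Y^\circ B)+O(\eta\|Z\|).$$
As an operator in $Z$, the middle term is bounded and has rank at most $q^2$. Its pairing with $U$ is $O(\eta\|Z\|)$ by (B.2). This proves the claims about $\hat{\mathcal K}$ and $\hat y$.

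Finally, the bound on $\hat{\mathcal K}$ keeps all other eigenvalues of $\hat M$ at distance at least $c$ from those of $\hat\Lambda$. So $\hat R$ is the basis selected in Section 3. ∎

### B.2. Proof of Theorem 1 for Gaussian errors

*Variances.* For real, bounded, deterministic $Z$, let $Z^\circ=(I-\mathcal KW)^{-1}Z=Z+\mathcal KWZ^\circ$. Each entry of $D(Z^\circ)_i$ is a bounded quadratic form in $Z^\circ$. Expand it, and apply Lemma 3(a) to the cross terms and Lemma 3(b) to the last term. This gives $D(Z^\circ)=D(Z)+\mathcal AD(Z^\circ)+O(\eta)$, so
$$D(Z^\circ)=(I-\mathcal A)^{-1}D(Z)+O(\eta).\tag{B.3}$$
Likewise, $y^\circ=y+\mathcal K^{\mathsf T}W^{\mathsf T}y^\circ$ gives
$$\langle y^\circ,\beta y^\circ\rangle=\langle y,\beta y\rangle+\langle y^\circ,(\mathcal A\beta)y^\circ\rangle+O(\eta)$$
for every bounded deterministic field $\beta$. Replacing $\beta$ with $(I-\mathcal A)^{-1}\beta$ yields
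$$\langle y^\circ,\beta y^\circ\rangle=\langle y,\{(I-\mathcal A)^{-1}\beta\}y\rangle+O(\eta).\tag{B.4}$$

If $\beta$ equals $ff^{\mathsf T}$ at position $l$ and vanishes elsewhere, then $\mathcal A_{\mathcal G}\beta=T^{-1}D(\mathcal G(e_lf^{\mathsf T}))$. Apply (B.3) to $Z=\mathcal K(e_lf^{\mathsf T})$, for all $l$ and for finitely many $f$ such that the $ff^{\mathsf T}$ span the symmetric matrices. Each position contributes an error $O(\eta/T)$. Hence, in operator norm on real symmetric fields,
$$I+\mathcal A_{\mathcal G}=I+(I-\mathcal A)^{-1}\mathcal A+O(\eta)=(I-\mathcal A)^{-1}+O(\eta).$$

Rosenthal's inequality and a union bound give $\max|\hat\omega_{ij}-\omega_{ij}|=o_p(1)$. By Lemma 4 and (A.3),
$$\hat D=(I-\mathcal A)^{-1}D+o_p(1),\qquad (I+\hat{\mathcal A})^{-1}\hat D=D+o_p(1).$$
Now (B.4) gives $\hat V=V+o_p(1)$ and $\hat v_1=\langle y,\{(I-\mathcal A)^{-2}D\}y\rangle+o_p(1)$. This is part 2.

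*Normality.* Put $F=\sqrt T\langle U,Y^\circ\rangle=\sqrt T\langle y,WR^\circ\rangle$. The derivatives of $R^\circ$ and $F$ in the direction $W'$ are $\mathcal GW'R^\circ$ and $\sqrt T\langle y^\circ,W'R^\circ\rangle$. Integration by parts gives
$$\mathbb E[\chi Fe^{i\theta F}]=\mathbb E\Big[\chi e^{i\theta F}\Big\{\sqrt T\langle y,\mathbb E'[W'\mathcal GW']R^\circ\rangle+i\theta\langle y,D(R^\circ)y^\circ\rangle\Big\}\Big]+o(1).$$
The first term in braces is $o(1)$ by (B.1). The second is $i\theta V+O(\eta)$ by (B.3) and Lemma 3(a).

Thus $\varphi(\theta)=\mathbb E[\chi e^{i\theta F}]$ satisfies $\varphi'=-\theta V\varphi+o(1)$ locally uniformly, with $\varphi(0)\to1$. Solving this equation and using $\sqrt T\eta^2\to0$ proves part 1. ∎

### B.3. Proof of Theorem 1 for general errors

By the $L^1$ Berry–Esseen theorem, we can couple $W$ with its Gaussian counterpart, independently across entries, so that the difference $H$ satisfies $\mathbb E|\sqrt TH_{ij}|\le CT^{-1/2}$. All moments of $\sqrt TH_{ij}$ are bounded, so Hölder's inequality gives $\mathbb EH_{ij}^2\le CT^{-4/3}$. The noncommutative Rosenthal inequality (Junge and Xu, 2008) gives
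$$\mathbb E\|H\|^{2m}\le C_m\Big\{p\big(p\max_{i,j}\mathbb EH_{ij}^2\big)^m+\sum_{i,j}\mathbb E|H_{ij}|^{2m}\Big\}.$$
Hence $\|H\|\le T^{-1/8}$ w.o.p. Apply Lemma 1(a) at the Gaussian sample matrix. Then $\hat R$ and $\hat{\mathcal K}$ exist w.o.p. and differ from their Gaussian versions by $O(T^{-1/8})$. Part 2 follows.

For part 1 we first bound derivatives. Expand (A.1) around $\hat M$ with $E=xe_ie_j^{\mathsf T}$. The Taylor coefficients satisfy $Y^{(1)}=\hat{\mathcal K}(e_i\hat r_j^{\mathsf T})$ and
$$Y^{(k)}=\hat{\mathcal K}(e_ie_j^{\mathsf T}Y^{(k-1)})-\sum_{l=1}^{k-1}\hat{\mathcal K}(Y^{(l)}\Delta^{(k-l)}),$$
with bounded $\Delta^{(l)}$. For $k\le3$, it follows that $Y^{(k)}$ is a sum of boundedly many terms $\mathcal P(e_if^{\mathsf T})$ with $|f|\le C|\hat r_j|$. Here $\mathcal P$ ranges over a finite list of products of $\hat{\mathcal K}$ and right multiplications by matrix units, and the list does not depend on $(i,j)$. With $\alpha_i=\sum_{\mathcal P}|(\mathcal P^{\mathsf T}U)_i|$,
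$$|\partial_{ij}^k\hat d|\le C\alpha_i|\hat r_j|\quad(1\le k\le3),\qquad \sum_i\alpha_i^2\le C.$$
Fourth derivatives are bounded. After one entry of $\hat M$ is changed by $O(T^{-3/4})$, these derivatives are therefore at most $Cm_{ij}$, where $m_{ij}=\alpha_i|\hat r_j|+T^{-3/4}$.

We now use Lindeberg's method in the interpolated form of Knowles and Yin (2017). Independently, let each scalar $\varepsilon_{t,ij}$ have its original law with probability $\pi$ and the Gaussian law otherwise. Assumption 1 holds uniformly in $\pi$. Let $g=e^{i\theta\sqrt T(\hat d-d)}$, with $g=1$ where $\hat d$ is undefined.

The derivative of $\mathbb Eg$ in $\pi$ is the sum over $(t,i,j)$ of the effects of exchanging one scalar. Condition on the others and expand in that scalar, which enters $\hat M$ with weight $1/T$ and is at most $T^{1/4}$ w.o.p. The first two moments agree, so
$$\Big|\frac{d}{d\pi}\mathbb Eg\Big|\le\frac C{T^2}\,\mathbb E\sum_{i,j}\big(T^{3/2}m_{ij}^3+Tm_{ij}^2+T^{1/2}m_{ij}\big)+O(T^{-1})=O(T^{-1/4}).$$
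The expectation is over the event on which the preceding bounds hold. Integrating over $\pi$ proves part 1. ∎

## C. Results and proofs for Section 4

### C.1. A least favorable prior

We perturb $M$ in two steps. The first leaves $R$ invariant but changes the gradient of $d$. The second moves along the new part of the gradient, which the data reveal only weakly.

For $x\in\mathbb R^{p\times q}$, put $J(x)_{ij}=\omega_{ij}x_i^{\mathsf T}r_j$. Then $J(x)R=Dx$ and $\|J(x)\|_F\le C\|x\|$. For a $p\times p$ matrix $N$, set
$$N^\parallel=J(D^{-1}(NR)),\qquad N^\perp=N-N^\parallel.$$
Thus $N^\perp R=0$ and $J(x)^\perp=0$. Also $W^\parallel=\mathbb E[W\mid WR]$, so $W^\perp$ is independent of $WR$.

Let $\Xi$ be an independent copy of $W$, and put $X_k(Z)=(\mathcal K^{\mathsf T}\Xi^{\mathsf T})^kZ$. Repeated use of the transposed Lemma 3(b), followed by Lemma 3(a), gives w.o.p.
$$\langle X_k(Z),\beta X_l(Z')\rangle=\mathbf 1_{k=l}\langle Z,(\mathcal A^k\beta)Z'\rangle+O(C^{k+l}\eta)\tag{C.1}$$
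for $k,l\le\log T$ and bounded deterministic $Z,Z',\beta$. No condition on $\rho$ is needed here.

Let $\tau=\delta/C_1$ for a large constant $C_1$. Given bounded deterministic $y'$ and $h_0,\dots,h_n$, define
$$\xi=\sum_{l=0}^nh_l\tau^{-l}X_l(y'),\qquad E=T^{-1/2}J(\xi),\qquad M'=M+\tau\Xi^\perp+E.$$

**Lemma 5.** There is a constant $C_2$, independent of $\delta$, with the following property. If $\delta$ is small and $(C_2/\tau)^n\eta\to0$, then w.o.p. $\|M'-M\|\le\delta$ and
$$\sqrt T\{d(M')-d(M)\}=\sum_{l=0}^nh_l\langle y,(\mathcal A^lD)y'\rangle+o(1).$$

*Proof.* Write $\gamma=(C/\tau)^n\eta$. Then $\|E\|=O(\gamma)$ w.o.p., which gives the first claim.

For bounded deterministic $Z$, let $x=(I-\tau\mathcal K^{\mathsf T}\Xi^{\perp\mathsf T})^{-1}Z$. Given $\Xi^\perp$, the matrix $\Xi^{\parallel\mathsf T}x$ is centered Gaussian with mean square norm at most $C\|x\|^2/T$. It is therefore $O(\eta)$ w.o.p., and
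$$x=\sum_{k\ge0}\tau^kX_k(Z)+O(\eta).$$
Terms with $k>\log T$ contribute $O(1/T)$. Put $Z_1=(I-\tau\Xi^\perp\mathcal K)^{-1}ER$. Since $ER=T^{-1/2}D\xi$, equation (C.1) gives
$$\sqrt T\langle Z,Z_1\rangle=\langle x,D\xi\rangle=\sum_lh_l\langle Z,(\mathcal A^lD)y'\rangle+O(\gamma)=O(C^n).\tag{C.2}$$

Let $Y=\mathcal KZ_1$ and $R'=R+Y$, so that $\|Y\|=O(\gamma)$. From $Y=\mathcal K(ER+\tau\Xi^\perp Y)$ and $\Xi^\perp R=0$,
$$M'R'-R'G^{\mathsf T}M'R'=\Pi EY-Y\Delta,\qquad \Delta=G^{\mathsf T}(MY+Z_1+EY).$$
The $i$th transposed row of $EY$ is $T^{-1/2}(\sum_j\omega_{ij}Y_jr_j^{\mathsf T})\xi_i$. By (C.2), the matrix in parentheses is $O(C^nT^{-1/2})$ uniformly in $i$. So $\|EY\|=O(\gamma C^nT^{-1/2})$, and (C.2) then gives $\Delta=O(C^nT^{-1/2})$.

For large $C_2$, the residual is thus $o(T^{-1/2})$. Lemma 1(a) yields $d(M')-d(M)=\langle y,Z_1\rangle+o(T^{-1/2})$. Now use (C.2) with $Z=y$. ∎

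We next describe the data under this prior. The sufficient statistic $\hat M$ is equivalent to the pair
$$(W+\tau\Xi)^\perp,\qquad \sqrt TD^{-1/2}\{(\hat M-M)R\}=D^{1/2}\xi+g,$$
where $g$ is standard normal and independent of $(W^\perp,\Xi)$.

Let $\tilde W$ be $W^\perp$ plus an independent copy of $W^\parallel$, and put $\Xi_0=(\tilde W+\tau\Xi)/\sqrt{1+\tau^2}$. Revealing $\Xi_0$ can only help the researcher, so we take the data to be
$$(\Xi_0,\ D^{1/2}\xi+g).\tag{C.3}$$
We can write
$$\Xi=a\Xi_0+b\Xi_1,\qquad b=(1+\tau^2)^{-1/2},\quad a=\tau b,$$
where $\Xi_0,\Xi_1$ are independent copies of $W$, independent of $g$.

### C.2. Proof of Theorem 2

Fix $n$. Take $y'=y$ and $h_l=h$ for all $l$, where $|h|\le H$ and $H$ is fixed. Write $\xi=h\xi^*$ and $V_n=v_1+\dots+v_{n+1}$. By Lemma 5, $\sqrt T\{d(M')-d(M)\}=hV_n+o(1)$ w.o.p.

Put $\bar\xi=\sum_{l\le n}b^l(\mathcal K^{\mathsf T}\Xi_0^{\mathsf T})^ly$, which is the value of $\xi^*$ at $\Xi_1=0$. By (C.1), w.o.p.
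$$I_n:=\langle\bar\xi,D\bar\xi\rangle=\sum_{l\le n}b^{2l}v_{l+1}+o(1)\in[c,\,V_n+o(1)].$$

Condition on a value of $\Xi_0$ with $\|\Xi_0\|\le C$, and restrict $\Xi_1$ to $\|\Xi_1\|\le C$ at negligible cost. The $\chi^2$-divergence of the law of $hD^{1/2}\xi^*+g$ from $N(hD^{1/2}\bar\xi,I)$ is
$$\mathbb E\exp\{h^2\langle\xi'-\bar\xi,D(\xi''-\bar\xi)\rangle\}-1,$$
where $\xi',\xi''$ are conditionally independent copies of $\xi^*$. The pairing is bounded. It tends to zero in probability by Lemma 3(a), with $\Xi_0$ and $\xi''$ held fixed. So the divergence tends to zero, uniformly in $|h|\le H$.

Up to $o(1)$ in total variation, (C.3) therefore reduces to the ancillary $\Xi_0$ and one observation from $N(h,1/I_n)$. Give $h$ the uniform prior on $[-H,H]$, and let first $T$ and then $H$ tend to infinity. The normal location bound gives, for bounded $x=x_T\ge0$,
$$\liminf_T\Big\{\mathfrak R(\delta,x/\sqrt T)-\mathbb P\big(|N(0,V_n)|>x\big)\Big\}\ge0.$$

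If $\rho_\infty\ge1$, Lemma 1(c) gives $\liminf_TV_n\ge cn$. Letting $n\to\infty$ proves part 2. If $\rho_\infty<1$, then $V-V_n\le C\vartheta^n$, and letting $n\to\infty$ gives the lower bound in part 1.

For the upper bound, Lemma 1(a) and (A.3) show that Assumption 2 and (A.4) hold uniformly on a small ball, and that $V(M')=V+O(\delta)$. For small $\delta$, the same sample eigenvalues are selected near $\mathcal L_I(M)$ and near $\mathcal L_I(M')$. Apply Theorem 1 along an arbitrary sequence of matrices in the ball. ∎

### C.3. Proof of Theorem 3

*Lower bound.* Take
$$n=\Big\lfloor(1-\epsilon/2)\frac{\log T}{2\log(1/\tau)}\Big\rfloor.$$
Given any constant $C$ that does not depend on $\delta$, we have $(C/\tau)^n\eta\to0$ once $\delta$ is small. Also $p\ge cT$, because $1<\rho\le Cp/T$ for large $T$.

Choose $y''$ with orthonormal columns orthogonal to those of $y$. Set $y'=y\pm y''$, with the sign chosen so that $\langle y,(\mathcal A^nD)y'\rangle\ge v_{n+1}$. Then $y'^{\mathsf T}y'\succeq I_q$.

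We compare the two priors with $h_l=0$ for $l<n$ and $h_n=\pm h$, where $h=n^{-q-1}\rho^{-n/2}$. By Lemmas 1(c) and 5, they move $d$ in opposite directions, each by at least
$$cT^{-1/2}n^{-q-1}\rho^{n/2}>T^{-1/2+(1-\epsilon)\kappa}$$
for small $\delta$ and large $T$. It remains to show that the two laws of (C.3) merge in total variation.

Write $X_k=X_k(y')$ and $\mathcal B=a\mathcal K^{\mathsf T}\Xi_0^{\mathsf T}$. Then
$$X_n=\mathcal B^ny'+b\sum_{k<n}\mathcal B^{n-1-k}\mathcal K^{\mathsf T}(\Xi_1^{\mathsf T}X_k).\tag{C.4}$$
By (C.1) and Lemma 1(b), $\|h\tau^{-n}D^{1/2}\mathcal B^ny'\|^2\le Ch^2n^{2q}\rho^n+o(1)\to0$. We show that the remaining sum is nearly symmetric, using the Gaussian conditioning technique of Bolthausen (2014); see also Li and Wei (2022).

Column $j$ of $\Xi_1$ is $T^{-1/2}\Omega_j^{1/2}g_j$, where $\Omega_j=\operatorname{diag}(\omega_{1j},\dots,\omega_{pj})$ and the $g_j$ are independent standard normal vectors. Apply Gram–Schmidt, completing measurably at degenerate steps, to obtain
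$$\Omega_j^{1/2}[X_0,\dots,X_{n-1}]=Q_jB_j$$
with $B_j$ upper triangular. Row $j$ of $\Xi_1^{\mathsf T}[X_0,\dots,X_{n-1}]$ is then $T^{-1/2}\tilde g_j^{\mathsf T}B_j$, where $\tilde g_j=Q_j^{\mathsf T}g_j$.

The columns added to the $Q_j$ at step $k$ depend only on $\Xi_0$ and on the earlier coordinates of the $\tilde g_j$. They are orthogonal to the earlier columns. By induction on $k$, the $\tilde g_j$ are independent standard normal vectors, independent of $\Xi_0$.

By (C.1), $B_j^{\mathsf T}B_j$ is within $C^n\eta$ of a deterministic block-diagonal matrix $\Gamma_j\preceq C^nI$. We claim that $\Gamma_j\succeq C^{-n}I$. For unit $f\in\mathbb R^q$, equation (2.1) gives
$$\sum_{i,l}|\mathcal K_{il}f|^2=\sum_l\|\mathcal K(e_lf^{\mathsf T})\|^2\ge c\|\Pi\|_F^2\ge c'T.$$
So if all components of a field $\beta$ dominate one matrix $S\succeq0$, all components of $\mathcal A\beta$ dominate one matrix $S'\succeq0$ with $\operatorname{tr}S'\ge c\operatorname{tr}S$. Start from $\beta_i=\omega_{ij}ff^{\mathsf T}$ and use $y'^{\mathsf T}y'\succeq I$. The quadratic form of block $k$ of $\Gamma_j$ at $f$ is then $\langle y',(\mathcal A^k\beta)y'\rangle\ge c^{k+1}$, which proves the claim.

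Near such matrices, Cholesky factorization has Lipschitz constant at most $C^n$. Hence $B_j$ is within $C^n\eta$ of the deterministic Cholesky factor of $\Gamma_j$. Substituting these factors in (C.4) gives, w.o.p.,
$$X_n=\mathcal B^ny'+X^*+O(C^n\eta),$$
where $X^*$ is centered Gaussian given $\Xi_0$.

The error is still $o(1)$ after multiplication by $h\tau^{-n}$. Because $g$ is independent noise, a shift of norm $o(1)$ changes the law of (C.3) by $o(1)$ in total variation. Both laws are therefore within $o(1)$ of the law of $(\Xi_0,\ h\tau^{-n}D^{1/2}X^*+g)$, which does not depend on the sign of $h$. This proves the lower bound.

*Upper bound.* Let $a_k$ be the Taylor coefficients at zero of $\zeta\mapsto d(M+\zeta(\hat M-M))$, and put $\tilde d=\sum_{k\le n}a_k$. Suppose the true matrix is $M+E$ with $\|E\|\le\delta$. Let $b_k$ be the Taylor coefficients of $\zeta\mapsto d(M+\zeta E)$. Lemma 1(a) gives $|b_k|\le C(\delta/c_0)^k$.

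Define $r<1$ by $r^{-2}=\rho_\infty^{1+\epsilon/2}$, so that $r^2\rho_\infty<1$. For small $\delta$ and complex $|\zeta|\le r$, the operator $\zeta\mathcal K(M+\zeta E)$ satisfies (A.4) uniformly, by Lemma 1(b) and (A.3).

Lemma 2, Lemma 3(a) and the construction of $\hat R$ in Lemma 4 allow complex coefficients. Apply them with signal $M+\zeta E$ and noise $\zeta W$. They give a normalized invariant basis $R_\zeta$ of $M+\zeta(\hat M-M)$ with
$$\langle U,R_\zeta\rangle=d(M+\zeta E)+O(\eta)\quad\text{w.o.p.}$$
The bounds of Lemmas 2 and 3(a) extend from a net of mesh $\eta$ to the whole disc by Lipschitz continuity. So this estimate holds simultaneously for all $|\zeta|\le r$.

The fixed point defining $R_\zeta$ is a uniform limit of holomorphic iterates, so $R_\zeta$ is holomorphic. Near zero it equals $R(M+\zeta(\hat M-M))$, by uniqueness. Cauchy's estimate gives $|a_k-b_k|\le C\eta r^{-k}$. Hence, w.o.p. and uniformly in $E$,
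$$|\tilde d-d(M+E)|\le C\eta r^{-n}+C(\delta/c_0)^n.$$
Take $n=\lceil\log T/\{2\log(c_0/\delta)\}\rceil$. For small $\delta$, the right side is $o(T^{-1/2+(1+\epsilon)\kappa})$. ∎
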